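# A Converse to the Principle of Least Revenue for Smooth Markets with Inertial Prices

Claude

*Autonomous unpublished manuscript*

**Abstract** The Principle of Least Revenue of Nesterov and Shikhman assumes that demand has a convex potential. It implies that sellers who average inventory-based price forecasts find an equilibrium. We prove a converse for the stationary, continuous-time, untruncated form of this behavior, which is Newton's law with constant masses and frictions. Let demand be $C^\infty$ and indecomposable, and let the rest of the market consist of one increasing net supply curve per good. Then exactly one of two alternatives holds. Either demand becomes a gradient when its components are multiplied by positive constants, and bounded price paths approach the equilibria for all masses, frictions and supply curves. Or some masses, frictions and almost linear supply curves produce an attracting price cycle. Excluding unstable equilibria as well is equivalent to convexity of the potential. We also characterize the absence of cycles for decomposable smooth demand. Linearization cannot decide the alternative: cycles occur for a single Cobb–Douglas consumer, whose equilibria are locally stable for all parameters.

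**Keywords** Principle of least revenue • Price adjustment • Global stability • Weighted potential • Limit cycle • Nonconservative force

## 1 Introduction

Marshall [14, Book V, Chap. III] explained the stability of markets by a mechanical image: "if a stone hanging by a string is displaced from its equilibrium position, the force of gravity will at once tend to bring it back to its equilibrium position." The stone overshoots, and it comes to rest because gravity has a potential and friction removes energy. Excess demand, in general, has no potential.

Nesterov and Shikhman [16] restore the analogy by assumption. They model consumers so that demand is the negative subdifferential of a convex function, and they compare this with a conservative force. Equilibrium prices then minimize the total excessive revenue. They are found by a simple behavior: accumulate excess supply, forecast a price proportional to the backlog, and average the forecasts. The consumer model is the main departure of [16] from standard theory. We ask whether a potential is really needed.

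Consider this behavior in continuous time, with constant confidence parameters $\chi_j$, constant averaging times $\tau_j$, and without truncating forecasts at zero:

$$\dot z_j=S_j(p_j)-D_j(p),\qquad p_j^+=-z_j/\chi_j,\qquad \tau_j\dot p_j=p_j^+-p_j .$$

Here $D$ is the demand under study, and $S_j$ is the net supply of the participants who trade only good $j$. Setting $m_j=\chi_j\tau_j$ and $\gamma_j=\chi_j$, we obtain Newton's law with friction:

$$m_j\ddot p_j+\gamma_j\dot p_j=D_j(p)-S_j(p_j),\qquad j=1,\dots,n. \tag{N}$$

The data $m_j,\gamma_j,S_j$ are private, so a theory of decentralized adjustment should not depend on them. For smooth indecomposable demand we prove:

> System (N) is free of attracting cycles and of unstable equilibria, for all masses, frictions and increasing net supply curves, if and only if $d_jD_j=-\partial_j\mathscr E$ for some constants $d_j>0$ and some convex function $\mathscr E$.

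Sufficiency is the classical energy argument for the heavy ball [2, 17]; see [12] for inertial dynamics in games. Our contribution is necessity. Every failure of the weighted gradient condition, however small, can be turned into an attracting cycle.

For first-order tâtonnement, gross substitutability [3] and convex potentials [5] are sufficient for stability, and Scarf [18] gave unstable examples. Stability for all adjustment speeds goes back to Arrow and McManus [4]. The closest work on second-order price dynamics is by Kemp-Benedict [8, 9]. He splits excess demand into a gradient and a divergence-free part, and observes that the latter must pay for the friction along any cycle. This is a necessary condition for a cycle, and it does not produce one.

Linear converses are known in several forms: flutter under circulatory forces [11], converse theorems for negative imaginary systems [10], and the description of matrices with stable determinantal polynomials [1]. They do not settle the nonlinear question. In Example 1, every equilibrium is locally stable for all parameters, and attracting cycles exist nevertheless.

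The difficulty is that (N) cannot follow an arbitrary closed curve. Under weak coupling, each price just swings between two turning points. Section 2 introduces the model and reduces all results to one existence theorem. Sections 3 and 4 prove that theorem in three steps:

- *pumping*: small high-frequency ripples in these swings let every price draw energy from demand;
- *closing*: suitable masses and frictions turn the swings into an exact periodic solution;
- *locking*: further ripples, placed along a spanning tree of goods, make this solution attracting.

The first step is related to the generation of Lie brackets by fast oscillations [13]. The second is Poincaré's small parameter method [7]. The third uses widely separated diagonal gains, an idea of Fisher and Fuller [6].

**Notation.** Smooth means $C^\infty$. We write $\mathbf e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $\langle\cdot,\cdot\rangle$ for the scalar product. A square matrix is partitioned as

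$$K=\begin{pmatrix}K_{11}&K_{1*}\\ K_{*1}&\widehat K\end{pmatrix}.$$

It is *Hurwitz* if all its eigenvalues have negative real parts. The mean of a function $f$ on the torus $(\mathbb R/2\pi\mathbb Z)^n$ is $\overline f$. The mean of a periodic function of time is $\operatorname{Av}[f]$.

## 2 Inertial Market Model

### 2.1 Demand and Environments

Let $\Omega\subset\mathbb R^n$ be a product of open intervals, e.g. the open positive orthant. Throughout, $D:\Omega\to\mathbb R^n$ is smooth.

**Definition 1 (Environment).** An *environment* consists of numbers $m_j,\gamma_j>0$ and smooth functions $S_j:\mathbb R\to\mathbb R$ with $S_j'>0$, $j=1,\dots,n$.

Net supply may have either sign, since it includes single-good consumers. Each $S_j$ is the derivative of a convex function. Thus only $D$ can violate the potential assumption of [16].

An *equilibrium* is a point $p\in\Omega$ with $D_j(p)=S_j(p_j)$ for all $j$. A *bounded path* is a solution of (N) that stays in a compact subset of $\Omega$ for all $t\ge0$. A *cycle* is a nonconstant periodic solution. It is *attracting* if $2n-1$ of its Floquet multipliers lie in the open unit disc.

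We use two standard facts [7]. An attracting cycle attracts all nearby initial states $(p,\dot p)$. It also persists, and remains attracting, under perturbations of the vector field that are $C^1$-small near the orbit.

### 2.2 Weights

For $i\ne j$ we set

$$A_{ij}\stackrel{\rm def}{=}\partial_jD_i,\qquad v_{ij}\stackrel{\rm def}{=}A_{ij}\mathbf e_i-A_{ji}\mathbf e_j,\qquad V\stackrel{\rm def}{=}\operatorname{span}\{v_{ij}(p):p\in\Omega,\ i\neq j\}.$$

**Definition 2 (Weight Vector).** A vector $d\in\mathbb R^n$ *symmetrizes* $D$ if $d_iA_{ij}=d_jA_{ji}$ on $\Omega$ for all $i\ne j$. It is a *weight vector* if, in addition, $d\ge0$ and $d\neq0$.

Since $\Omega$ is convex, $d$ symmetrizes $D$ if and only if there is a smooth function $\mathscr E$ with

$$d_jD_j=-\partial_j\mathscr E,\qquad j=1,\dots,n. \tag{1}$$

For $d>0$, this says that demand is a gradient with respect to the prices $d_jp_j$, as under fixed proportional taxes.

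We call $D$ *indecomposable* if for every nonempty proper set $I$ of goods there are $i\in I$ and $j\notin I$ with $A_{ij}\not\equiv0$. A *submarket* is obtained by keeping a nonempty set of goods and freezing the other prices at arbitrary admissible values.

**Lemma 1.** *(a) If $D$ has no weight vector, then $V$ contains a vector with all entries positive.*

*(b) If $D$ is indecomposable, then a nonzero symmetrizing vector has no zero entries.*

*Proof.* The symmetrizing vectors form $V^\perp$. If $V$ misses the open positive orthant, separation gives a nonzero $d\ge0$ in $V^\perp$. This proves (a). If $d_i\ne0=d_j$, then $A_{ij}\equiv0$. Hence the support of $d$ cannot be a proper subset, which proves (b). □

### 2.3 Converse Principle

**Theorem 1 (Attracting Cycles).** *Let $D$ be smooth and indecomposable, and suppose that it has no weight vector. Then for every $\delta>0$ there is an environment with an attracting cycle and with*

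$$\sup S_j'\le(1+\delta)\inf S_j',\qquad j=1,\dots,n.$$

The proof is completed in Sect. 4.2. We first draw the consequences.

**Theorem 2 (Markets without Cycles).** *For every smooth $D$, the following are equivalent:*

*(i) every submarket has a weight vector;*

*(ii) no environment has a cycle;*

*(iii) no environment has an attracting cycle.*

*Proof.* Assume (i), and consider a cycle. Its nonconstant prices form a set $J$, and its constant prices define a submarket on $J$. Let $d$ be a weight vector of this submarket. Multiplying (N) by $d_j\dot p_j$ and averaging, we get

$$0<\sum_{j\in J}d_j\gamma_j\operatorname{Av}[\dot p_j^2]=\operatorname{Av}\Big[\sum_{j\in J}d_jD_j\dot p_j\Big]\overset{(1)}{=}0 .$$

Thus (i) implies (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Choose a submarket without a weight vector whose set of goods $J$ is as small as possible. Denote its frozen prices by $\bar p_j$.

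This submarket is indecomposable. Otherwise the demands for some nonempty $I\subsetneq J$ would not depend on the prices in $J\setminus I$. A weight vector for $I$ exists by minimality, and its extension by zeros would be a weight vector for $J$.

Theorem 1 gives an attracting cycle of the submarket. For $j\notin J$ we add the equations

$$\ddot p_j+\dot p_j+(p_j-\bar p_j)=\varepsilon D_j(p).$$

For $\varepsilon=0$ the cycle is attracting in the full system, because the linearization is block triangular. It persists for small $\varepsilon>0$. After division by $\varepsilon$, the added equations have the form (N). Hence (iii) fails. □

**Theorem 3 (Converse Principle of Least Revenue).** *Let $D$ be smooth and indecomposable.*

*(a) The following are equivalent: (1) holds with some $d>0$; in every environment, every bounded path approaches the set of equilibria; no environment has an attracting cycle.*

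*(b) Relation (1) holds with $d>0$ and convex $\mathscr E$ if and only if no environment has an attracting cycle or a Lyapunov unstable equilibrium. In this case every bounded path converges to the unique minimizer of the total revenue*

$$\mathscr R(p)\stackrel{\rm def}{=}\mathscr E(p)+\sum_{j=1}^nd_j\int_0^{p_j}S_j(u)\,du .$$

*Proof.* **1.** Let (1) hold with $d>0$. Then $\partial_j\mathscr R=d_j(S_j-D_j)$, and

$$\frac{d}{dt}\Big(\mathscr R(p)+\frac12\sum_jd_jm_j\dot p_j^2\Big)=-\sum_jd_j\gamma_j\dot p_j^2 . \tag{2}$$

On a bounded path, $\dot p$ is bounded by (N). By LaSalle's invariance principle, the path approaches the equilibria.

A cycle cannot approach the equilibria. It would then consist of equilibria, and $m_j\ddot p_j+\gamma_j\dot p_j=0$ would make it constant. Finally, if there are no attracting cycles, Theorem 1 gives a weight vector, which is positive by Lemma 1(b). This proves (a).

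**2.** If $\mathscr E$ is convex, then $\mathscr R$ is strictly convex. An equilibrium is then its unique minimizer, and is stable by (2).

Conversely, assume that there are no attracting cycles, so that (1) holds with $d>0$. Suppose that $\nabla^2\mathscr E(p^*)$ has a negative eigenvalue. Take

$$m_j=\gamma_j=1/d_j,\qquad S_j(p_j)=D_j(p^*)+\varepsilon(p_j-p_j^*)/d_j .$$

The linearization at the equilibrium $p^*$ is $\ddot u+\dot u+(\nabla^2\mathscr E(p^*)+\varepsilon I)u=0$. For small $\varepsilon>0$ it has a positive exponent, so $p^*$ is unstable. □

*Example 1 (Cobb–Douglas Consumer).* Consider a consumer with money $b_0>0$, endowment $b>0$ and expenditure shares $a_j>0$. Let $n\ge2$. The net demand

$$D_j(p)=a_j\frac{b_0+\langle b,p\rangle}{p_j}-b_j$$

satisfies gross substitutability, since $A_{ij}=a_ib_j/p_i>0$. At any fixed $p$, multiply the $j$th row of its Jacobian by $b_jp_j/a_j$. The result is

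$$bb^T-(b_0+\langle b,p\rangle)\operatorname{diag}(b_j/p_j).$$

This matrix is symmetric, and it is negative definite by the Cauchy–Schwarz inequality. Applying (2) to the linearization, we see that every equilibrium of every environment is locally asymptotically stable.

However, $A_{ij}/A_{ji}$ is not constant, so there is no weight vector. By Theorem 1, some environment with almost linear supply curves has an attracting cycle.

*Remark 1 (Games).* Let $D_j=\partial_ju_j$, where $u_j$ is the smooth payoff of a player with scalar action $p_j$. Then (N) is gradient play with momentum and private convex costs. For indecomposable $D$, Theorem 3(a) says that the games in which such play never cycles are exactly the weighted potential games of Monderer and Shapley [15].

## 3 From Loops to Attracting Cycles

### 3.1 Waveforms

Let $r(\phi)=R(\cos\phi)$ for a real polynomial $R$. We denote by $\|r\|$ the $C^2$-norm of $R$ on $[-1,1]$, and set $\tilde r(\phi)=\int_0^\phi r$. For small $\|r\|$ we define

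$$X=\frac{-\sin\phi}{\sqrt{1+2r\sin^2\phi}},\qquad Y=\frac{\cos\phi-2\tilde r\sin\phi}{\sqrt{1+2r\sin^2\phi}}. \tag{3}$$

The *waveform* $P$ is the primitive of $X$ with zero mean. Note that $X$ is odd, while $P$ and $Y$ are even.

**Lemma 2.** *Let $\delta\in(0,1)$. If $\|r\|$ is small enough, there is a smooth $s:\mathbb R\to\mathbb R$ with $|s'-1|<\delta$ and $P''+s(P)=0$. The functions $X,Y$ solve $u''+s'(P)u=0$, and $XY'-X'Y=1$. If $r$ is replaced by $r+\sigma$, with a constant $\sigma$ near zero, then $s$ can be chosen jointly smooth in its argument and $\sigma$.*

*Proof.* We have $P=\Pi(\cos\phi)$ and $-P''=\Xi(\cos\phi)$, where

$$\Pi'(u)=\big(1+2R(u)(1-u^2)\big)^{-1/2},\qquad \Xi(u)=u\Pi'(u)-(1-u^2)\Pi''(u).$$

Both $\Pi'$ and $\Xi'$ tend to 1 uniformly on $[-1,1]$ as $\|r\|\to0$. Put $s=\Xi\circ\Pi^{-1}$ near the range of $P$. To extend $s$, multiply $s'-1$ by a cutoff function and integrate. One cutoff serves for all small $\sigma$.

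Differentiation shows that $X=P'$ solves the linear equation. Further, $Y/X=-\cot\phi+2\tilde r$ has derivative $X^{-2}$. This gives the Wronskian identity, and hence the equation for $Y$. □

### 3.2 Closing a Loop

**Definition 3 (Loop).** Let $r_1,\dots,r_n$ have zero means and be small enough for Lemma 2. Let $\omega_j>0$ be commensurable frequencies, and let $\theta_j$ be phases. The corresponding *loop* is

$$x_j(t)=P_j(\phi_j),\qquad \phi_j=\omega_jt+\theta_j,$$

provided that it lies in $\Omega$. We set $y_j(t)=Y_j(\phi_j)/\omega_j^2$, and denote a common period of the angles by $T$.

By Lemma 2, $\ddot x_j+\omega_j^2s_j(x_j)=0$. The linearization of this equation has the solutions $\dot x_j$ and $y_j$, with Wronskian 1. Both are $T$-periodic, because $r_j$ has zero mean.

With a loop we associate the numbers

$$w_i=\frac{\operatorname{Av}[D_i(x)\dot x_i]}{\operatorname{Av}[\dot x_i^2]}$$

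and three matrices $K,E,F$. For $i\neq j$, their entries are

$$K_{ij}=\operatorname{Av}[A_{ij}(x)\dot x_i\dot x_j],\quad E_{ij}=\operatorname{Av}[A_{ij}(x)\dot x_iy_j],\quad F_{ij}=-\operatorname{Av}[A_{ij}(x)y_i\dot x_j]. \tag{4}$$

Their diagonals are defined by

$$K\mathbf 1=F\mathbf 1=0,\qquad E_{ii}+F_{ii}=-w_i. \tag{5}$$

**Lemma 3 (Closing).** *For every loop with $w>0$ there is an $n\times n$ matrix $Q$ with the following property. Suppose that*

$$\mathscr J=\begin{pmatrix}\Lambda F&\Lambda Q+\Theta\\ \Lambda K&\Lambda E\end{pmatrix},\qquad \Lambda=\operatorname{diag}(\kappa,1,\dots,1), \tag{6}$$

*has $2n-1$ eigenvalues with negative real parts, for some $\kappa>0$ and some real diagonal $\Theta$. Then there is an environment with an attracting cycle. Its supply curves are positive multiples of functions $s$ from Lemma 2.*

*Proof.* **1.** Let $s_j(\cdot\,;\sigma_j)$ correspond to $r_j+\sigma_j$. Consider

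$$\dot p_j=\lambda_ju_j,\qquad \dot u_j=-\lambda_j\omega_j^2s_j(p_j;\sigma_j)-\beta_ju_j+\varepsilon_jD_j(p). \tag{7}$$

We start at $(p_j,u_j)=(P_j(\theta_j),\omega_jX_j(\theta_j))$, computed for $r_j+\sigma_j$. For $\lambda=\mathbf 1$ and $\beta=\varepsilon=0$, the state returns to its initial value at time $T$.

At these parameter values and $\sigma=0$, the derivative of the final state with respect to $(\lambda,\beta)$ is block diagonal. Each $2\times2$ block is invertible. Indeed, $\lambda_j$ rescales time, so it moves the final state along a level curve of the energy $\frac12u_j^2+\omega_j^2\int^{p_j}s_j$. The derivative of the final energy with respect to $\beta_j$ is $-T\operatorname{Av}[\dot x_j^2]\ne0$.

The implicit function theorem gives smooth functions $\lambda(\varepsilon,\sigma)$ and $\beta(\varepsilon,\sigma)$ for which the solution is $T$-periodic. By local uniqueness in the $j$th block, $\varepsilon_j=0$ implies $\lambda_j=1$ and $\beta_j=0$. The energy balance gives

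$$\beta_j=\varepsilon_j\frac{\operatorname{Av}[D_j(p)u_j]}{\operatorname{Av}[u_j^2]}=\varepsilon_j\big(w_j+o(1)\big). \tag{8}$$

Hence, for small $\varepsilon>0$ and small $\sigma$, system (7) is (N) for the environment

$$m_j=\frac1{\lambda_j\varepsilon_j},\qquad\gamma_j=m_j\beta_j,\qquad S_j=m_j\lambda_j^2\omega_j^2s_j(\cdot\,;\sigma_j).$$

**2.** Let $\mathscr M(\varepsilon,\sigma)$ be the monodromy matrix of this solution. We use coordinates $(\vartheta,a)$ in which a variation of $(p_j,u_j)$ equals

$$\vartheta_j(\dot x_j,\ddot x_j)(0)+a_j(y_j,\dot y_j)(0).$$

Then $\mathscr M$ is smooth and $\mathscr M(0,0)=I$. We compute its partial derivatives at the origin.

For $r_j+\sigma_j$, formula (3) gives $y_j(t+T)=y_j(t)+2\sigma_jT\omega_j^{-2}\dot x_j(t)$. Thus $\partial\mathscr M/\partial\sigma_j$ has the single nonzero entry $2T/\omega_j^2$, in position $(\vartheta_j,a_j)$.

If only $\varepsilon_i$ is nonzero, the other oscillators are unperturbed. Thus $\partial\mathscr M/\partial\varepsilon_i$ is supported in the rows $\vartheta_i,a_i$. By variation of constants, a force $f$ in the $i$th linearized equation yields $\dot\vartheta_i=-y_if$ and $\dot a_i=\dot x_if$. For a variation of oscillator $j\neq i$, this force is, to first order,

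$$f=\varepsilon_iA_{ij}(x)(\vartheta_j\dot x_j+a_jy_j).$$

Therefore block $(i,j)$ of $\partial\mathscr M/\partial\varepsilon_i$ equals

$$T\begin{pmatrix}F_{ij}&Q_{ij}\\K_{ij}&E_{ij}\end{pmatrix}$$

for some number $Q_{ij}$.

Block $(i,i)$ has the same form, because the derivative satisfies the relations (5). First, $\mathscr M$ fixes the velocity vector of the periodic orbit, which tends to $(\mathbf 1,0)$. So the derivative annihilates $(\mathbf 1,0)$. Second, Liouville's formula gives $\det\mathscr M=e^{-T\beta_i}$. By (8), the trace of the derivative is $-Tw_i$.

**3.** Put $\varepsilon_j=h\Lambda_{jj}$ and $\sigma_j=h\omega_j^2\Theta_{jj}/2$. Then $\mathscr M=I+hT\mathscr J+O(h^2)$. For small $h>0$, it has $2n-1$ eigenvalues in the open unit disc. □

### 3.3 Stabilization

We have no control over $Q$. The next condition makes such control unnecessary.

**Definition 4 (Admissible Triple).** The triple of empty matrices is *admissible*. A triple $(K,E,F)$ of nonempty square matrices of equal size is *admissible* if

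$$K_{11}\ne0,\qquad E_{11}+F_{11}+\frac{K_{1*}F_{*1}+E_{1*}K_{*1}}{K_{11}}<0, \tag{9}$$

and the following reduced triple is admissible:

$$\Big(\widehat K-\frac{K_{*1}K_{1*}}{K_{11}},\ \ \widehat E-\frac{K_{*1}E_{1*}}{K_{11}},\ \ \widehat F-\frac{F_{*1}K_{1*}}{K_{11}}\Big). \tag{10}$$

Admissibility is an open condition. It is preserved when the triple is multiplied by a positive number, and it implies that $K$ is invertible.

**Lemma 4 (Stabilization).** *Let $K\mathbf 1=F\mathbf 1=0$. Suppose that $(\widehat K,\widehat E,\widehat F)$ is admissible and that*

$$g\stackrel{\rm def}{=}E_{1*}-K_{1*}\widehat K^{-1}\widehat E\ne0 .$$

*Then for every $Q$ there are $\kappa>0$ and a diagonal $\Theta$ such that (6) has $2n-1$ eigenvalues with negative real parts.*

The proof is given in the Appendix.

## 4 Construction of the Loop

### 4.1 Ripples

Assume that $[-1,1]^n\subset\Omega$. Under an overline, $A_{ij}$ and $v_{ij}$ are evaluated at $(\cos\phi_1,\dots,\cos\phi_n)$. We set

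$$G_{ij}\stackrel{\rm def}{=}\sin^3\phi_i\,\sin^3\phi_j .$$

Two ripples of almost equal frequency, in prices $i$ and $j$, trace tiny ellipses in the $(i,j)$-plane. Each ellipse contributes work in the direction $\pm v_{ij}$. The next lemma prescribes both the signed area of these ellipses, through $H_{ij}$, and the correlation of the ripples, through $Z_{ij}$.

**Lemma 5 (Ripples).** *Let $\mathscr A\subset\mathbb Z^n$ be finite. Let $\mathscr T$ consist of the real parts of complex linear combinations of $e^{\mathrm i\langle\alpha,\phi\rangle}$, $\alpha\in\mathscr A$. Fix $H_{ij}\in\mathscr T$ for $i<j$. Then there is a constant $B$ with the following property.*

*For all $Z_{ij}=Z_{ji}\in\mathscr T$ there is a sequence of loops with $\|r_j\|\to0$, and a sequence of numbers $\eta>0$, such that*

$$\eta^{-2}w\to2\sum_{i<j}\overline{G_{ij}H_{ij}v_{ij}}, \tag{11}$$

*and eventually, for all $i\ne j$,*

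$$\begin{aligned}
\big|\eta^{-2}K_{ij}-\overline{A_{ij}G_{ij}Z_{ij}}\big|&\le B,\\
\big|\eta^{-2}E_{ij}+\overline{A_{ij}G_{ij}Z_{ij}\cot\phi_j}\big|&\le B,\\
\big|\eta^{-2}F_{ij}-\overline{A_{ij}G_{ij}Z_{ij}\cot\phi_i}\big|&\le B.
\end{aligned} \tag{12}$$

It is essential that $B$ does not depend on the $Z_{ij}$. The proof is given in the Appendix.

### 4.2 Proof of Theorem 1

Since there is no weight vector, $n\geq2$. Choose a compact box in $\Omega$, with nonempty interior, over which the vectors $v_{ij}(p)$ already span $V$. Enlarge it so that every $A_{ij}\not\equiv0$ is nonzero somewhere in it.

Increasing affine changes of the individual prices preserve these properties, the hypotheses and the conclusion. So we may assume that the box is $[-1,1]^n$.

Below, $f$ with or without indices denotes a polynomial in $\cos\phi_1,\dots,\cos\phi_n$. We use the following observation.

$(*)$ *Let $\varphi$ be continuous and almost everywhere positive on the torus. As $f$ varies, the vectors $\overline{\varphi fv_{ij}}$ fill the span of the values of $v_{ij}$ on the box.*

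Indeed, they form a subspace of that span. If a vector $u$ is orthogonal to this subspace, Weierstrass approximation gives $\overline{\varphi\langle u,v_{ij}\rangle^2}=0$.

**1. Pumping.** By Lemma 1(a) and $(*)$, we can choose $H_{ij}=f_{ij}\sin\phi_i\sin\phi_j$ so that all entries of the limit in (11) are positive.

**2. Locking.** Number the goods so that every $i\ge2$ has a parent $\pi(i)<i$ with $A_{i\pi(i)}\not\equiv0$. This is done by applying indecomposability repeatedly to the set of goods not yet numbered. By $(*)$, there are $f_i$ and $b_i\in\mathbb R$ with

$$\overline{\sin^4\phi_i\,\sin^4\phi_{\pi(i)}\,f_i\,v_{i\pi(i)}}=\mathbf e_i-b_i\mathbf e_{\pi(i)}.$$

Put $Z_{i\pi(i)}=t_if_i\sin\phi_i\sin\phi_{\pi(i)}$, with numbers $t_i$ to be chosen, and put $Z_{ij}=0$ for pairs outside the tree.

The products $A_{ij}G_{ij}Z_{ij}$ are even in every angle. Hence they contribute nothing to the main terms of $E$ and $F$ in (12). Their contribution to $\eta^{-2}K$, including the diagonal, is

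$$K^t=-\sum_{i=2}^nt_i(\mathbf e_i-b_i\mathbf e_{\pi(i)})(\mathbf e_i-\mathbf e_{\pi(i)})^T .$$

Define $d_1=1$ and $d_i=b_id_{\pi(i)}$. Then $d^TK^t=0$ for every $t$.

**3. Preparing the condition $g\neq0$.** By (4) and (5),

$$\begin{aligned}(d^TE)_j&=-d_jw_j+\sum_{i\ne j}(d_iE_{ij}+d_jF_{ji})\\&=-d_jw_j+\sum_{i\ne j}\operatorname{Av}\big[(d_iA_{ij}-d_jA_{ji})\dot x_iy_j\big].\end{aligned} \tag{13}$$

We arrange that $\eta^{-2}(d^TE)_{j}$ stays away from zero for one index $j=j_0\ge2$.

If $d$ symmetrizes $D$, then $d_2\ne0$ by Lemma 1(b). In this case $j_0=2$ works, by (13) and Step 1.

Otherwise, $\langle d,v_{ij}\rangle\not\equiv0$ on the box for some $i\ne j$. Since $v_{ji}=-v_{ij}$, we may assume that $j\ge2$, and we put $j_0=j$. By $(*)$, there is $f$ with

$$\overline{\sin^4\phi_i\,\sin^2\phi_j\,\cos^2\phi_j\,f\,\langle d,v_{ij}\rangle}=1 .$$

Add $zf\sin\phi_i\cos\phi_j$ to $Z_{ij}=Z_{ji}$. By parity in $\phi_j$, this changes only the main terms of $E_{ij}$ and $F_{ji}$ in (12). It adds $-z$ to the main term of $\eta^{-2}(d^TE)_j$.

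All polynomials have now been chosen. We fix a space $\mathscr T$ containing the $H_{ij}$ and the $Z_{ij}$ for all $t$ and $z$. This fixes $B$. In the second case, we then fix $z$ large enough to dominate the other terms in (13).

As a result, there are $c>0$ and a compact set $\mathscr C$ of triples, both independent of $t$, with the following properties. For each $t$, the loops of Lemma 5 eventually satisfy

$$\eta^{-2}(K,E,F)\in(K^t,0,0)+\mathscr C. \tag{14}$$

Moreover, every $(K^0,E^0,F^0)\in\mathscr C$ satisfies

$$E^0_{ii}+F^0_{ii}\le-c\quad\text{for all }i,\qquad |(d^TE^0)_{j_0}|\ge c. \tag{15}$$

**4. Choice of $t$.** In this step, $(K,E,F)$ denotes an arbitrary triple in the right-hand side of (14).

We have $\widehat{K^t}=-W_1\operatorname{diag}(t)W_2^T$, where $W_1,W_2$ are fixed triangular matrices with unit diagonals. Hence $\widehat K^{-1}=O(1/t_0)$ uniformly, provided that all $t_i\ge t_0$ and $t_0$ is large.

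Put $\ell^T=(1,-K_{1*}\widehat K^{-1})$. The last $n-1$ entries of $\ell^TK$ vanish, whereas $d^TK$ is bounded independently of $t$. Since $\ell_1=d_1$, it follows that $\ell-d=O(1/t_0)$. The vector $g$ consists of the last $n-1$ entries of $\ell^TE$. By (15), we can fix $t_0$ so that $g\ne0$ whenever all $t_i\ge t_0$.

Next we choose $t_n,t_{n-1},\dots,t_2\ge t_0$, in this order. We claim that $t_i$ can be chosen so that the restrictions of all our triples to the indices $\{i,\dots,n\}$ are admissible.

The restrictions to $\{i+1,\dots,n\}$ do not involve $t_2,\dots,t_i$. By induction, they form a compact set of admissible triples. In the restriction to $\{i,\dots,n\}$, the numbers $t_2,\dots,t_{i-1}$ do not occur, and $t_i$ occurs only in the pivot $K_{ii}$.

Let $t_i\to\infty$. Then the fractions in (9) and (10) tend to zero uniformly. The claim follows from (15) and the openness of admissibility.

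**5. Conclusion.** With this $t$, take a loop sufficiently far along the sequence. It has $w>0$, and its matrices satisfy the assumptions of Lemma 4, which are invariant under scaling by $\eta^2$. Lemma 3 now gives an environment with an attracting cycle. Since $\|r_j\|\to0$, Lemma 2 makes the ratios $\sup S_j'/\inf S_j'$ as close to one as required. □

## 5 Conclusions

For smooth indecomposable demand, a convex potential with constant positive weights is exactly what the inertial adjustment (N) needs in order to be stable in every environment. Three features of this result stand out:

- *Necessity*: other conditions, including gross substitutability, cannot replace the potential.
- *Robustness*: without a weighted potential, convergence fails for an open set of initial states, and the failure survives small changes of all data.
- *Nonlinearity*: the failure can occur even if every equilibrium of every environment is locally stable.

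The result is qualitative. Our cycles have long periods, the frictions are small relative to the masses, and $D$ is small relative to the rest of the market. We do not estimate the basins of attraction. Necessity is also not proved for discontinuous demand, for exactly linear supply curves, or for the time-varying truncated scheme of [16].

## Appendix

*Proof of Lemma 4.* **1.** We first show that for every admissible triple $(K,E,F)$ and every $Q$, some diagonal $\Theta$ makes

$$\mathscr N=\begin{pmatrix}F&Q+\Theta\\K&E\end{pmatrix}$$

Hurwitz. We use induction on the size, starting from empty matrices.

Let $\mathscr N'$ be the matrix of the same form built from the reduced triple (10), from $\widehat Q-F_{*1}E_{1*}/K_{11}$, and from $\widehat\Theta$. Choose $\widehat\Theta$ so that $\mathscr N'$ is Hurwitz. Expanding in the entry that contains $\Theta_{11}$, and taking a Schur complement, we get

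$$\det(\lambda I-\mathscr N)=q(\lambda)-\Theta_{11}K_{11}\det(\lambda I-\mathscr N'),$$

where the polynomial $q$ does not depend on $\Theta_{11}$.

Let $-\Theta_{11}K_{11}\to+\infty$. All but two eigenvalues of $\mathscr N$ tend to those of $\mathscr N'$. The remaining two are the roots of a real quadratic. Their product tends to $+\infty$. Their sum tends to $\operatorname{tr}\mathscr N-\operatorname{tr}\mathscr N'$, which is the negative number in (9). Hence $\mathscr N$ is eventually Hurwitz.

**2.** Apply Step 1 to $(\widehat K,\widehat E,\widehat F)$ and $\widehat Q$. From now on, $\mathscr N$ denotes the resulting matrix of size $2n-2$. It is Hurwitz on a nonempty open set of diagonal matrices $\widehat\Theta$. Block elimination gives

$$c_1\stackrel{\rm def}{=}(K_{1*},E_{1*})\,\mathscr N^{-1}\binom{\mathbf 1}{0}=g\big(\widehat\Theta+\widehat Q-\widehat F\widehat K^{-1}\widehat E\big)^{-1}\mathbf 1 .$$

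This rational function of $\widehat\Theta$ is not identically zero. Indeed, for invertible $\widehat\Theta$ we have $\tau c_1(\tau\widehat\Theta)\to g\widehat\Theta^{-1}\mathbf 1$ as $\tau\to\infty$, and $g\ne0$. Fix $\widehat\Theta$ so that $\mathscr N$ is Hurwitz and $c_1\ne0$.

The matrix $\mathscr J$ annihilates $(\mathbf 1,0)$. On the quotient by this vector we use the coordinates $a_1$ and $u=\big((\vartheta_i-\vartheta_1)_{i\ge2},(a_i)_{i\ge2}\big)$. The induced linear system is

$$\dot u=\mathscr Nu+\binom{Q_{*1}-\Theta_{11}\mathbf 1}{E_{*1}}a_1+O(\kappa),\qquad \dot a_1=\kappa\big((K_{1*},E_{1*})u+E_{11}a_1\big),$$

where $O(\kappa)$ stands for linear terms proportional to $\kappa$.

For $\kappa=0$, its eigenvalues are those of $\mathscr N$ and a simple zero. The derivative of the zero eigenvalue with respect to $\kappa$ is $c_0+c_1\Theta_{11}$, where $c_0$ does not depend on $\Theta_{11}$. Choose $\Theta_{11}$ to make this derivative negative, and then take $\kappa>0$ small. □

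*Proof of Lemma 5.* The loops are indexed by $N\to\infty$. We set

$$M=N^{n+1},\qquad L=M^2,\qquad\eta=L^{-5}.$$

A quantity is *negligible* if it is $O(N^{-q})$ for every $q$. It remains so after multiplication by fixed powers of $L$ or $\eta^{-1}$.

**1. Frequencies.** By the prime number theorem, an interval $[M,(1+o(1))M]$ contains more than $(2N+1)^n$ primes. From it we can successively choose primes $k_1,\dots,k_n$ such that

$$\langle\alpha,k\rangle\ne0\qquad\text{for all }\alpha\in\mathbb Z^n\text{ with }0<\|\alpha\|_\infty\le N. \tag{16}$$

Indeed, each $\alpha$ excludes at most one value of the last prime that it involves. In particular, the primes are distinct. Put $\omega_j=k_j/M$, so that $\omega_j\to1$, and put $T=2\pi M$.

Let $\Phi$ be a fixed smooth function on the torus. Along $\phi=\omega t+\theta$, the following hold uniformly in $\theta$:

(A) If $u$ is a continuous $2\pi$-periodic function of one angle $\phi_j$, then $\operatorname{Av}[\Phi u]-\overline{\Phi u}$ is at most $\|u\|_\infty$ times a negligible quantity.

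(B) If $\xi$ is an integer multiple of $1/M$ and $|\xi|\ge L$, then $\operatorname{Av}[\Phi e^{\mathrm i\xi t}]$ is negligible.

To see this, truncate the Fourier series of $\Phi$ to $\|\alpha\|_1\le N/3$. The uniform error is negligible, and (B) follows at once. For (A), it suffices to show that the two means agree on $e^{\mathrm i\langle\alpha+l\mathbf e_j,\phi\rangle}$ for every integer $l$. If $\langle\alpha+l\mathbf e_j,k\rangle=0$, then $|l|\le2N/3$. Hence $\alpha+l\mathbf e_j=0$ by (16), as required.

**2. Carriers.** To each triple $(i,j,\alpha)$ with $i<j$ and $\alpha\in\mathscr A$ we assign a group of four positive integers $\nu$. The groups are disjoint and independent of $N$. Since $k_i$ and $k_j$ are coprime and $o(L)$, for each $\nu$ in the group there are integers

$$l_\nu,\,l_\nu'=3^\nu L(1+o(1))\qquad\text{with}\qquad l_\nu k_i-l_\nu'k_j=\langle\alpha,k\rangle .$$

Along the orbit we therefore have

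$$l_\nu\phi_i-l_\nu'\phi_j=\langle\alpha,\phi\rangle+\psi_\nu, \tag{17}$$

where $\psi_\nu=\langle\mu_\nu,\theta\rangle$ and $\mu_\nu=l_\nu\mathbf e_i-l_\nu'\mathbf e_j-\alpha$.

Write $Z_{ij}=\operatorname{Re}\sum_\alpha z_{ij\alpha}e^{\mathrm i\langle\alpha,\phi\rangle}$ and $H_{ij}=\operatorname{Re}\sum_\alpha h_{ij\alpha}e^{\mathrm i\langle\alpha,\phi\rangle}$. For each group we seek four real numbers $c_\nu$ with

$$\sum_\nu c_\nu e^{\mathrm i\psi_\nu}=\frac{z_{ij\alpha}}L,\qquad \mathrm i\sum_\nu3^{-\nu}c_\nu e^{\mathrm i\psi_\nu}=h_{ij\alpha}. \tag{18}$$

The determinant of this real $4\times4$ system is linear in each pair $(\cos\psi_\nu,\sin\psi_\nu)$. It is nonzero at $\psi=(0,0,\pi/2,\pi/2)$. Hence the product of the determinants of all groups is a fixed nonzero trigonometric polynomial in $\psi$, whose frequency vectors have entries $\pm1$.

Since $\|\mu_\nu\|_\infty=3^\nu L(1+o(1))$, the signed sums $\sum_\nu\pm\mu_\nu$ are distinct for large $N$. By Parseval's identity, the mean square of the product over $\theta$ is a positive constant. Each determinant is bounded above. So we can choose $\theta$ for which all determinants are bounded away from zero, uniformly in $N$.

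Thus (18) is solvable. Because of the factor $1/L$, for large $N$ the $c_\nu$ are bounded by a constant independent of $Z$.

**3. Waveforms.** Put $r_j=\eta\rho_j$, where each $\nu$ in the group of $(i,j,\alpha)$ contributes

$$\sqrt L\,c_\nu\cos(l_\nu\phi_i)\ \text{ to }\rho_i,\qquad 2\sqrt L\cos(l_\nu'\phi_j)\ \text{ to }\rho_j .$$

The Chebyshev polynomial of degree $l$ has $C^2$-norm $O(l^4)$ on $[-1,1]$. Hence $\|r_j\|=O(\eta L^{9/2})\to0$, and we obtain a loop for large $N$.

By (3), the expansions in $\eta$ begin with

$$\begin{aligned}
X_j&=-\sin\phi_j+\eta\,\rho_j\sin^3\phi_j+\cdots,\\
Y_j&=\cos\phi_j-\eta\,(\rho_j\sin^3\phi_j\cot\phi_j+2\tilde\rho_j\sin\phi_j)+\cdots,\\
P_j&=\cos\phi_j+\eta\,U_j+\cdots .
\end{aligned} \tag{19}$$

Here $U_j$ is the zero-mean primitive of $\rho_j\sin^3\phi_j$. The coefficients of $\eta^2$ are $O(L)$, and the remainders after them are $O(\eta^3L^{3/2})=o(\eta^2)$. Termwise integration gives

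$$|\rho_j|\le C\sqrt L,\qquad|\tilde\rho_j|,\,|U_j|\le\frac C{\sqrt L},\qquad U_j=\tilde\rho_j\sin^3\phi_j+O(L^{-3/2}), \tag{20}$$

where, for large $N$, the constant $C$ is independent of $Z$.

Let $i<j$. In a product of a harmonic of $\rho_i$ with a harmonic of $\rho_j$, all time frequencies have absolute value at least $L$, except for the differences (17). By (18), these differences contribute

$$Z_{ij}\ \text{ to }\rho_i\rho_j,\qquad H_{ij}+o(1)\ \text{ to }\rho_i\tilde\rho_j,\qquad-H_{ij}+o(1)\ \text{ to }\tilde\rho_i\rho_j. \tag{21}$$

The first expression is exact. By (B), only the contributions (21) matter in averages against fixed smooth functions.

**4. Averages.** Insert (19) into the four integrands

$$D_i(P)X_i,\qquad A_{ij}(P)X_iX_j,\qquad A_{ij}(P)X_iY_j,\qquad -A_{ij}(P)Y_iX_j,$$

and expand to second order in $\eta$. The remainders are $o(\eta^2)$. Each resulting term is a fixed smooth function times at most two $N$-dependent factors, and each such factor depends on one angle.

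Every term is odd in at least one angle, so its torus mean is zero. If its $N$-dependent factors involve at most one angle, its time average is negligible by (A). This leaves the terms of order $\eta^2$ with two first-order factors in different angles.

In the first integrand, these terms sum to

$$\eta^2\Big(\sum_{j\ne i}A_{ij}G_{ij}\rho_i\tilde\rho_j+O(1/L)\Big),$$

by (20). We apply (21), (A) and (B). Since $\omega_i\to1$ and $\operatorname{Av}[\dot x_i^2]\to\frac12$, we obtain (11).

In the other three integrands, the terms containing $\rho_i\rho_j$ are, respectively,

$$\eta^2A_{ij}G_{ij}\rho_i\rho_j,\qquad-\eta^2A_{ij}G_{ij}\rho_i\rho_j\cot\phi_j,\qquad\eta^2A_{ij}G_{ij}\rho_i\rho_j\cot\phi_i .$$

The functions multiplying $\rho_i\rho_j$ are smooth. Hence (21), (A) and (B) give the main terms in (12). By (20), all other remaining terms are bounded by $\eta^2$ times a constant independent of $Z$. The factors $\omega_j\to1$ in (4) change the results by $o(\eta^2)$. This proves (12). □

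## References

1. Al Ahmadieh, A.: The fiber of the principal minor map. arXiv preprint (2023)
2. Alvarez, F.: On the minimizing property of a second order dissipative system in Hilbert spaces. SIAM J. Control Optim. **38**, 1102–1119 (2000)
3. Arrow, K.J., Block, H.D., Hurwicz, L.: On the stability of the competitive equilibrium, II. Econometrica **27**, 82–109 (1959)
4. Arrow, K.J., McManus, M.: A note on dynamic stability. Econometrica **26**, 448–454 (1958)
5. Cheung, Y.K., Cole, R., Devanur, N.R.: Tatonnement beyond gross substitutes? Gradient descent to the rescue. Games Econ. Behav. **123**, 295–326 (2020)
6. Fisher, M.E., Fuller, A.T.: On the stabilization of matrices and the convergence of linear iterative processes. Proc. Camb. Philos. Soc. **54**, 417–425 (1958)
7. Hale, J.K.: Ordinary Differential Equations, 2nd edn. Krieger, Huntington (1980)
8. Kemp-Benedict, E.: Second-order price dynamics: approach to equilibrium with perpetual arbitrage. arXiv:1202.5926 (2012)
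9. Kemp-Benedict, E.: Price and quantity trajectories: second-order dynamics. arXiv:1204.3156 (2012)
10. Khong, S.Z., Zhao, D., Lanzon, A.: Converse negative imaginary theorems. Automatica (2024)
11. Kirillov, O.N.: Nonconservative Stability Problems of Modern Physics. De Gruyter, Berlin (2013)
12. Laraki, R., Mertikopoulos, P.: Inertial game dynamics and applications to constrained optimization. SIAM J. Control Optim. **53**, 3141–3170 (2015)
13. Liu, W.: An approximation algorithm for nonholonomic systems. SIAM J. Control Optim. **35**, 1328–1365 (1997)
14. Marshall, A.: Principles of Economics, 8th edn. Macmillan, London (1920)
15. Monderer, D., Shapley, L.S.: Potential games. Games Econ. Behav. **14**, 124–143 (1996)
16. Nesterov, Yu., Shikhman, V.: Algorithmic principle of least revenue for finding market equilibria. In: Goldengorin, B. (ed.) Optimization and Its Applications in Control and Data Sciences. Springer, Cham (2016)
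17. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. **4**(5), 1–17 (1964)
18. Scarf, H.: Some examples of global instability of the competitive equilibrium. Int. Econ. Rev. **1**, 157–172 (1960)
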